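\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\ML}{\mathcal L}
\newcommand{\MD}{\mathcal D}
\newcommand{\ME}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\Rem}{\mathrm{Rem}_n}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Backward Policy Learning with a Reused Sample:\\
Compounding Overfitting and an Optimal Correction}
\author{Claude}
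\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic treatment regimes (DTRs) are commonly learned by backward induction on a single sample, so each stage evaluates the later policies on the data that selected them. We determine the welfare cost of this reuse and show how to remove it. Suppose that the policy class $\Pi$ is correctly specified and that every admissible treatment sequence has propensity at least $p$. Let $D$ count the decision nodes in the tree of admissible sequences, and let $G$ be the sum, over these nodes, of the largest number of decisions that can follow. Propensity-weighted backward induction has worst-case regret of order $\sqrt{(D+G)\log|\Pi|/(pn)}$, and the term $G$ remains even with exact nuisance functions. Subtracting a small fee from the outcome for each decision lowers the regret to order $\sqrt{D\log|\Pi|/(pn)}$, which no backward procedure can improve. In $T$-stage starting and stopping problems with $p\asymp1/T$, the required sample size falls from order $T^4$ to $T^3$, against $T^2$ for simultaneous optimization.
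\end{abstract}

\section{Introduction}\label{sec:intro}

Many treatment decisions concern timing. A physician decides at each visit whether to begin a therapy, and an agency decides each month whether to reduce a benefit. These problems have many stages but few admissible treatment sequences, so observational data can be informative even over long horizons.

Optimizing a dynamic treatment regime (DTR) over all stages at once is usually too costly at such horizons. \citet{S24} proposes instead to learn one stage at a time, starting from the last, by maximizing an augmented inverse probability weighting (AIPW) estimate of the policy value. Under a correct-specification condition, that method has regret of order $n^{-1/2}$ for a fixed horizon. Its regret bound charges each stage with the complexity of \emph{all later} policy classes. The reason is that the nuisance functions are cross-fitted but the later policies are not. They are evaluated on the observations that selected them.

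We ask whether this repeated charge is a real loss and, if so, whether backward induction must incur it. The answers depend on two counts in the tree of admissible treatment sequences. The first, $D$, is the number of nodes at which a decision is made. The second, $G$, adds up over these nodes the largest number of decisions that can follow. A $T$-stage starting problem has $D=T$ and $G=T(T-1)/2$.

The loss is real. Overfitting at late stages makes waiting look too attractive, and the same error then blocks a beneficial action at every earlier stage. Relative to simultaneous optimization, propensity-weighted backward induction needs a sample larger by a factor of order $D+G$ in the worst case. The term $G$ is present for the estimator of \citet{S24} even when it is given the true propensity scores and Q-functions.

The loss can also be avoided. We subtract a fee of order $n^{-1/2}$ from the outcome each time an individual faces a decision, and then run one backward pass. The factor $D+G$ falls to $D$. The proof rests on a matching of two quadratic terms. An observation that enters $m$ stagewise comparisons adds a term of order $m^2$ to the variance of their sum, and it pays of order $m^2$ fees across those comparisons. The fee is therefore a variance penalty that leaves each stage an ordinary weighted classification problem.

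The remaining factor $D$ is necessary for every procedure that selects each stage's policy without consulting the earlier policy classes. In starting problems, it is also necessary for procedures that call stagewise optimizers repeatedly and in any order, unless the number of calls is very large. The upper and lower bounds match up to constants that do not depend on the horizon, the number of arms, or the overlap.

\subsection*{Related Literature}

Empirical welfare maximization and its doubly robust versions are studied in single-stage problems by \citet{KT18}, \citet{AW21}, and \citet{ZAW23}. Backward versions are due to \citet{Zhao15} and \citet{S21,S24}. \citet{Zhang13} optimize over all stages simultaneously, as do \citet{NBW21} for starting and stopping problems.

The closest work is \citet{S24}, whose scores and specification condition we use. The regret bound there multiplies the stage-$t$ error by $2^{t-2}/(\eta_1\cdots\eta_{t-1})$, where $\eta_s$ bounds the stage-$s$ propensities from below. If the hazard of starting treatment is of order $1/T$, this factor reaches $T^{\Theta(T)}$. Our bounds in that setting are polynomial in $T$, and we identify their exact degrees. We are not aware of earlier work that isolates the cost of sample reuse for these methods.

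In reinforcement learning, backward policy search goes back to \citet{PSDP}. \citet{KLS25} and \citet{Li26} study its error amplification when the class contains an optimal policy. The backward algorithms they analyze draw fresh trajectories at each step, so reuse does not arise. Our telescoping argument is a weighted form of the error recursion in those papers, and our lower bounds in Section~\ref{sec:alternatives} borrow their use of randomly labeled states. The weights on past treatments are those of \citet{RHB00}. That correct specification permits reweighting the population is emphasized by \citet{Kallus21}.

Upward bias from maximizing estimated values is familiar from Q-learning \citep{vH10}. Discounting is known to act as a regularizer \citep{Jiang15,Amit20}, and the fee is similar in spirit. Variance penalties for single-stage policy learning appear in \citet{SJ15}, and \citet{WKS24} give one that is compatible with classification oracles. Absorbing a stochastic term in a negative quadratic term is a standard device \citep[e.g.,][]{LRS15}. Our contribution is to show that a constant fee per decision produces the quadratic term required by sample reuse, and that the resulting rate is optimal.

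\subsection*{Structure of the Paper}

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:method} describes the method. Section~\ref{sec:properties} gives its regret with and without the fee. Section~\ref{sec:alternatives} compares it with other approaches, and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

\section{Setup}\label{sec:setup}

\subsection{Dynamic Treatment Framework}

At stage $t=1,\ldots,T$, an individual has a state $S_t$ and receives an arm $A_t$ from a finite set. The history is $H_t=(S_1,A_1,\ldots,A_{t-1},S_t)$, and $Y$ is the total outcome. Intermediate outcomes may be recorded in the states. We observe $n$ independent trajectories with law $P$, and write $e_t(h,a)=\BP(A_t=a\mid H_t=h)$ for the propensity score. Potential states and outcomes are defined as in \citet{Robins86}.

\begin{assumption}[Sequential Ignorability]\label{asm:ign}
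For each $t$, the arm $A_t$ is independent of the future potential states and outcomes given $H_t$.
\end{assumption}

\begin{assumption}[Bounded Outcome]\label{asm:bdd}
$|Y|\le1$.
\end{assumption}

\subsection{Dynamic Treatment Choice Problem}

Let $\ML$ be a known set of \emph{admissible} treatment sequences, with $|\ML|\ge2$, that contains all observed sequences. The prefixes of its elements form a tree with the empty prefix $o$ as root and $\ML$ as leaves. A prefix of length $t-1$ is a node of stage $t$. A \emph{decision node} is a node with at least two children, and $\MD$ is the set of decision nodes. For $v\in\MD$, let $g_v$ be the largest number of decision nodes strictly after $v$ on an admissible sequence. Define
\[
D=|\MD|,\qquad G=\sum_{v\in\MD}g_v .
\]

\begin{example}[Constraints on treatment sequences]\label{ex:trees}
In the \emph{starting problem}, arm $0$ means waiting, and any other arm is kept once chosen. There is one decision node per stage, so $D=T$ and $G=T(T-1)/2$. Stopping problems have the same tree. If a binary treatment, initially off, may be switched at most $k$ times for a fixed $k$, then $D\asymp T^k$ and $G\asymp T^{k+1}$. For unconstrained binary treatments, $D=2^T-1$ and $G=2^T-T-1$.
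\end{example}

\begin{assumption}[Overlap Condition]\label{asm:overlap}
Almost surely, every admissible arm has positive propensity at every stage, and $\prod_{t=1}^Te_t(H_t,A_t)\ge p$ for a constant $p>0$.
\end{assumption}

This forces $p\le1/|\ML|$. In the starting problem, the overlap condition of \citet{NBW21} gives $p\asymp1/T$.

A policy $\pi_t$ maps each stage-$t$ history to an admissible arm, and a DTR is a sequence $\pi=(\pi_1,\ldots,\pi_T)$. Starting from $V^\pi_{T+1}=Y$, define
\[
Q_t^\pi(h,a)=\E[V_{t+1}^\pi\mid H_t=h,A_t=a],\qquad
V_t^\pi=V_t^\pi(H_t)=Q_t^\pi(H_t,\pi_t(H_t)).
\]
Under the assumptions above, the mean potential outcome of $\pi$ is $W(\pi)=\E[V_1^\pi]$. For a class $\Pi=\Pi_1\times\cdots\times\Pi_T$, the regret is $R(\pi)=\max_{\pi'\in\Pi}W(\pi')-W(\pi)$.

\section{Learning the Optimal DTR}\label{sec:method}

\subsection{Backward Induction and Sample Reuse}

We maintain Assumption 3.1 of \citet{S24}.

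\begin{assumption}[Correct Specification]\label{asm:spec}
There are $\pi_t^*\in\Pi_t$, $t=2,\ldots,T$, such that $Q_t^{\pi^*}(H_t,\pi^*_t(H_t))\ge Q_t^{\pi^*}(H_t,\pi_t(H_t))$ almost surely for all $t\ge2$ and $\pi_t\in\Pi_t$.
\end{assumption}

Let $\pi_1^*$ maximize $W(\cdot,\pi_2^*,\ldots,\pi_T^*)$ over $\Pi_1$. Induction from stage $T$ gives
\begin{equation}\label{eq:dominance}
V_t^\pi\le Q_t^{\pi^*}(H_t,\pi_t(H_t))\le V_t^{\pi^*}\quad\text{a.s., for all }t\ge2,\ \pi\in\Pi .
\end{equation}
Hence $\pi^*$ maximizes $W$ over $\Pi$.

We first explain the difficulty informally. In a starting problem, suppose that treatment has no effect on half of the population. The late-stage policies fit noise in this group, and so overstate the value of keeping it waiting by about $\Delta=\sqrt{\log|\Pi|/(pn)}$. Suppose also that each early stage offers a policy that treats this group together with a small group that truly benefits. If the true gain is somewhat below $\Delta$, the policy is rejected. The rejection preserves the overstated value, which then causes a rejection at the preceding stage, and so on. The total loss is of order $T\Delta$.

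Now charge a fee $\lambda$ for each period of waiting. After about $\Delta/\lambda$ stages, the accumulated fees cancel the overstatement. The loss becomes $\Delta^2/\lambda$, plus a distortion of at most $T\lambda$, which is of order $\sqrt T\Delta$ at the best $\lambda$. Section~\ref{sec:properties} shows that this calculation describes the worst case.

\subsection{Backward Induction with a Decision Fee}

Let $N(\ell)$ be the number of decision nodes on the sequence $\ell\in\ML$. For a fee $\lambda\in[0,1/D]$, define
\[
Y^\lambda=Y-\lambda N(A_1,\ldots,A_T),
\]
so that $|Y^\lambda|\le2$. Let $Q_t^{\pi,\lambda}$ be the Q-function for the outcome $Y^\lambda$. The fee is used only for learning, and regret always refers to $Y$.

Split the sample into $K$ folds of equal size. For each fold, use the other folds to construct estimates $\hat e_t$ of $e_t$ and $\widehat Q_t^\pi$ of $Q_t^{\pi,\lambda}$. We take $\hat e_t(h,\cdot)$ to be a positive probability vector on the admissible arms. We take $\widehat Q_t^\pi$ to lie in $[-2,2]$ and to depend on $\pi$ only through $\pi_{t+1},\ldots,\pi_T$, as it does under truncated fitted Q-evaluation. Each observation is scored with the estimates for its fold, and we suppress the fold index.

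Set $\widehat V^\pi_{T+1}=Y^\lambda$ and define, for $t=T,\ldots,1$,
\begin{equation}\label{eq:score}
\widehat\Gamma_t^\pi(a)=\widehat Q_t^\pi(H_t,a)+\frac{\I\{A_t=a\}}{\hat e_t(H_t,a)}\Big(\widehat V_{t+1}^\pi-\widehat Q_t^\pi(H_t,a)\Big),
\qquad \widehat V_t^\pi=\widehat\Gamma_t^\pi(\pi_t(H_t)).
\end{equation}
Let $\hat\omega_t=\prod_{s<t}1/\hat e_s(H_s,A_s)$. Algorithm~\ref{alg:fee} defines the estimator $\hat\pi^\lambda$.

\begin{algorithm}[h]
\caption{Backward induction with a decision fee}\label{alg:fee}
\begin{algorithmic}[1]
\State Replace each $Y_i$ by $Y_i^\lambda$, and cross-fit the propensity scores
\For{$t=T,\ldots,1$}
\State Cross-fit $\widehat Q_t^{\hat\pi}$ for the policies $\hat\pi_{t+1},\ldots,\hat\pi_T$ already learned
\State Choose $\hat\pi_t\in\argmax_{\pi_t\in\Pi_t}\sum_{i=1}^n\hat\omega_{i,t}\,\widehat\Gamma_{i,t}^{\hat\pi}(\pi_t(H_{i,t}))$
\EndFor
\State \Return $\hat\pi^\lambda=(\hat\pi_1,\ldots,\hat\pi_T)$
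\end{algorithmic}
\end{algorithm}

Setting $\lambda=0$ and dropping the weights gives the estimator of \citet{S24}. Setting also $\widehat Q\equiv0$ gives the inverse probability weighting (IPW) estimator of \citet{S21}. In a starting problem whose hazards are known and depend only on the stage, the weights have no effect, and the fee is the only change.

\section{Statistical Properties}\label{sec:properties}

We first define the remainder due to nuisance estimation. Fix constants $\delta_t\ge0$ with $\sum_t\delta_t\le1$. Let $\Omega_k$ be the event that the estimates for fold $k$ satisfy $|\log(\hat e_t/e_t)|\le\delta_t$ at all stages, histories, and admissible arms, and let $\Omega=\bigcap_k\Omega_k$. With $\|\cdot\|$ the $L_2(P)$ norm of a function of $(H_t,A_t)$, put
\[
b_{k,\pi}=3T\sum_{t=1}^T\Big\|\hat\omega_t\Big(\frac1{\hat e_t}-\frac1{e_t}\Big)\Big\|\,\big\|\widehat Q_t^\pi-Q_t^{\pi,\lambda}\big\|,
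\qquad
\Rem=\E\Big[\I_\Omega\max_{k,\pi}b_{k,\pi}\Big]+2\BP(\Omega^c),
\]
where $b_{k,\pi}$ uses the estimates for fold $k$. The first term has the usual doubly robust product form. If the propensity scores are known, then $\Rem=0$ for any choice of $\widehat Q$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{asm:ign}--\ref{asm:overlap} and \ref{asm:spec} hold and that $2\le|\Pi|<\infty$. There is a constant $C$, depending only on $K$, for which the following hold.

(i) For every $\lambda\in(0,1/D]$,
\[
\E R(\hat\pi^\lambda)\le10\lambda D+\frac{C\log|\Pi|}{\lambda pn}+\Rem .
\]
In particular, the fee $\lambda=\min\{1/D,\sqrt{\log|\Pi|/(Dpn)}\}$ gives
\[
\E R(\hat\pi^\lambda)\le C\sqrt{\frac{D\log|\Pi|}{pn}}+\Rem .
\]

(ii) Without a fee,
\[
\E R(\hat\pi^0)\le C\sqrt{\frac{(D+G)\log|\Pi|}{pn}}+\Rem .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

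By part (i), the fee need only be correct up to a constant factor. With known propensity scores, the theorem extends to infinite classes such as VC classes and trees of fixed depth.

\begin{proposition}\label{prop:infinite}
Suppose that Assumptions \ref{asm:ign}--\ref{asm:overlap} and \ref{asm:spec} hold, that $\hat e_t=e_t$, and that $\widehat Q_t^\pi$ does not depend on $\pi$. Let each $\Pi_t$ be pointwise measurable, with all maxima above attained. Suppose that, under every law of $H_t$ and for every $\epsilon\in(0,1]$, the class $\Pi_t$ has an $\epsilon$-net of size at most $(3/\epsilon)^{\nu_t}$ for the probability of disagreement, where $\nu=\sum_t\nu_t\ge1$. Then both square-root bounds of Theorem~\ref{thm:upper} hold with $\nu\log(T/p)$ in place of $\log|\Pi|$, in the bounds and in the fee.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

We next show that the term $G$ cannot be dropped from part (ii). For a given $\ML$, a number $p\le1/|\ML|$, and an integer $d$, let $\MM(p,d)$ be the set of pairs $(P,\Pi)$ that satisfy Assumptions \ref{asm:ign}--\ref{asm:overlap} and \ref{asm:spec} and have $|\Pi|\le4^d$. Below, $c>0$ denotes a universal constant.

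\begin{theorem}\label{thm:reuse}
Fix any $\ML$ with $G\ge1$. Let $d\ge D$ and $n\ge Gd/p$. There is a pair $(P,\Pi)\in\MM(p,d)$ on which backward induction with the true propensity scores and no fee satisfies
\[
\E R(\hat\pi^0)\ge c\sqrt{\frac{Gd}{pn}} .
\]
This holds with or without the weights $\hat\omega_t$, with either the true Q-functions or $\widehat Q\equiv0$, and under any rule for breaking ties.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:reuse}.
\end{proof}

Better nuisance estimation therefore cannot substitute for the fee. By Example~\ref{ex:trees}, the fee saves a factor of order $T$ in sample size whenever the number of treatment switches is bounded. In unconstrained problems, $G=O(D)$ and every sequence pays the same fee. The effect thus belongs to constrained problems, which are the ones where overlap permits long horizons.

\section{Alternative Approaches}\label{sec:alternatives}

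We now ask whether another correction could do better. In this section, every procedure is given the propensity scores, may randomize, and may return policies outside $\Pi$. A procedure is \emph{backward} if its stage-$t$ policy depends only on the sample, the classes $\Pi_t,\ldots,\Pi_T$, and its random seed. Its computation is unrestricted. Algorithm~\ref{alg:fee} is backward when its fee is set from the known bound $|\Pi|\le4^d$.

\begin{theorem}\label{thm:minimax}
Fix any $\ML$, and let $d\ge\min\{T,D\}$. Up to universal constant factors, the minimax expected regret over $\MM(p,d)$ equals

(i) $\min\{1,\sqrt{d/(pn)}\}$ among all procedures, and

(ii) $\min\{1,\sqrt{Dd/(pn)}\}$ among backward procedures.

\noindent Simultaneous IPW maximization attains (i), and Algorithm~\ref{alg:fee} attains (ii).
\end{theorem}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Part (i) follows from standard arguments and serves as a benchmark. Combining part (ii) with Theorems~\ref{thm:upper}(ii) and \ref{thm:reuse} also determines the rate without a fee. For every $\ML$, if $d\ge D$ and $n\ge(D+G)d/p$, then $\hat\pi^0$ with $\widehat Q\equiv0$ has worst-case regret of exact order $\sqrt{(D+G)d/(pn)}$.

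One might hope to remove the factor $D$ by cycling through the stages, as in the iterated method of \citet{Zhao15}. To study such methods, we use an optimization-oracle model \citep[cf.][]{HK16}. A \emph{stagewise call} submits a stage $t$ and any real-valued objective on stage-$t$ policies. It returns a maximizer over $\Pi_t$, with ties broken by a fixed ordering of that class.

\begin{theorem}\label{thm:oracle}
Consider the starting problem with $p\le1/|\ML|$ and $|\Pi_t|\le L$ for all $t$. Suppose that a procedure accesses $\Pi$ only through at most $\sqrt L/(64T^2)$ stagewise calls, chosen adaptively and in any order. Then, on some instance satisfying Assumptions \ref{asm:ign}--\ref{asm:overlap} and \ref{asm:spec}, its expected regret is at least
\[
c\min\Big\{1,\ T\sqrt{\frac{\log L}{pn}}\Big\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Algorithm~\ref{alg:fee} attains this rate with $T$ calls. The next result collects the consequences for starting and stopping problems. It applies even when each stage has only two candidate policies.

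\begin{corollary}\label{cor:start}
In the starting problem, let $T,L\ge2$, $p\le1/|\ML|$, and $n\ge T^3(\log_2L)/p$. Over all instances that satisfy Assumptions \ref{asm:ign}--\ref{asm:overlap} and \ref{asm:spec} and have $|\Pi_t|\le L$, the worst-case expected regrets have the exact orders below. The last row holds with either the true Q-functions or $\widehat Q\equiv0$.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Method & Regret & $n$ for regret $\epsilon$ if $p\asymp1/T$\\
\midrule
Simultaneous optimization & $T^{1/2}\sqrt{\log L/(pn)}$ & $T^2\epsilon^{-2}\log L$\\
Backward, with the fee & $T\sqrt{\log L/(pn)}$ & $T^3\epsilon^{-2}\log L$\\
Backward, without a fee & $T^{3/2}\sqrt{\log L/(pn)}$ & $T^4\epsilon^{-2}\log L$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\begin{remark}[Sample splitting]
Giving each stage its own $n/T$ observations eliminates reuse but does not improve the rate. Consider IPW scores in the starting problem. Individuals who start at stage $t$ enter no comparison at later stages, so their outcomes affect $\hat\pi_t$ only through the observations assigned to stage $t$. The proof of Theorem~\ref{thm:minimax}(ii) then applies with $n/T$ in place of $n$. The resulting lower bound is the rate in the last row of the table.
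\end{remark}

\section{Conclusion}\label{sec:conclusion}

Relative to simultaneous optimization, weighted backward induction multiplies the required sample size by $D+G$ in the worst case. The term $D$ is inherent in working backward. The term $G$ comes from reusing the sample, and a fee per decision removes it without any additional optimization.

These are worst-case results under correct specification, and we have not optimized their constants. With estimated propensity scores, our analysis covers finite policy classes and requires uniformly accurate estimates. The lower bounds concern backward and oracle-based procedures. They leave open whether a fast algorithm can attain the simultaneous rate by exploiting the structure of a particular policy class.

\appendix
\numberwithin{equation}{section}
\part*{Appendix}

\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:infinite}}\label{app:upper}

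We add up the optimality conditions of all stages and apply one concentration inequality to their sum. To control this sum, we represent each individual by a labeled copy of the treatment tree.

Welfare and the estimator depend only on the law of the observed trajectory, which we may generate as follows. Draw $H_o=S_1$. For each node $v$ of stage $t\le T$ and each child $x=(v,a)$, use fresh randomness to draw $H_x$ from the law of $H_{t+1}$ given $H_t=H_v$ and $A_t=a$. Here $H_{T+1}=(H_T,A_T,Y)$, so each leaf $\ell$ carries outcomes $Y_\ell$ and $Y_\ell^\lambda=Y_\ell-\lambda N(\ell)$. Given this labeled tree, run a path from the root that moves from $v$ to $x$ with probability $e_x=e_t(H_v,a)$. The variables along the path have law $P$. Since every $e_x$ is positive, almost-sure statements about observed histories hold at all nodes.

Fix a fold $k$, condition on its training data, and suppose that $\Omega_k$ holds. Fix also $\pi\in\Pi$. We write $x^-$ for the parent of $x$. For $x=(v,a)$ as above, let $\hat e_x=\hat e_t(H_v,a)$ and $\hat q_x=\widehat Q_t^\pi(H_v,a)$. Let $p_x$ and $\hat p_x$ be the products of the true and estimated propensities from the root to $x$, and set
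\[
\rho_x=p_x/\hat p_x,\qquad I_x=\I\{\text{the path visits }x\}/\hat p_x .
\]
Then $\rho_x\in[1/3,3]$ and $\hat p_x\ge p/3$. Define $\alpha_t=\exp(\sum_{s<t}\delta_s)\in[1,3]$, and write $\alpha_v=\alpha_t$ for a node of stage $t$. These multipliers are chosen so that $u_v=\alpha_v\rho_v$ equals $1$ at the root, is nondecreasing along every path, and is at most $9$.

Let $\pi v$ be the child of $v$ that $\pi$ selects at $H_v$. Let $\ell(v)$ be the leaf reached by following $\pi$ from $v$, and $[v,\ell(v)]$ the set of nodes on the way, endpoints included. The sets $C_\ell=\{v:\ell(v)=\ell\}$ partition the tree into downward paths, which we call \emph{chains}. Define
\[
\ME=\{v:\pi v\ne\pi^*v\}\subseteq\MD,\qquad m_\ell=|\ME\cap C_\ell|,\qquad
\Sigma_\pi=D+\E\sum_\ell m_\ell^2 .
\]
The quantity $\Sigma_\pi$ does not depend on the fold. Finally, let
\[
F_\pi=\sum_{t=1}^T\alpha_t\hat\omega_t\Big(\widehat\Gamma_t^\pi(\pi_t(H_t))-\widehat\Gamma_t^\pi(\pi_t^*(H_t))\Big).
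\]
We write $Pf$ for the mean of $f$ over a new trajectory.

\begin{lemma}\label{lem:key}
With $C_0=2000$, the following hold:

(a) $\Sigma_\pi\le2(D+G)$;

(b) $|F_\pi|\le C_0D/p$;

(c) $PF_\pi^2\le C_0\Sigma_\pi/p$;

(d) $PF_\pi\le-R(\pi)+10\lambda D-\lambda\Sigma_\pi/2+b_{k,\pi}$.
\end{lemma}

\begin{proof}
(a) Let $N_v$ be the number of decision nodes in $[v,\ell(v)]$. If $v$ is the $j$-th element of $\ME\cap C_\ell$, counted upward from the leaf, then $N_{\pi v}\ge j-1$. Hence $\sum_{v\in\ME}N_{\pi v}\ge\sum_\ell m_\ell(m_\ell-1)/2$. Since $\sum_\ell m_\ell=|\ME|\le D$,
\begin{equation}\label{eq:count}
\Sigma_\pi\le2D+2\,\E\sum_{v\in\ME}N_{\pi v}.
\end{equation}
Part (a) follows because $N_{\pi v}\le g_v$.

(b) For a child $w=(v,a)$ of a stage-$t$ node $v$, define
\[
U_w=I_{\ell(w)}Y^\lambda_{\ell(w)}-\sum_{x\in[w,\ell(w)]}(I_x-I_{x^-})\hat q_x .
\]
Unrolling \eqref{eq:score} shows that $U_w=\hat\omega_t\widehat\Gamma_t^\pi(a)$ if the path visits $v$, and $U_w=0$ otherwise. Thus
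\begin{equation}\label{eq:FU}
F_\pi=\sum_{v\in\ME}\alpha_v(U_{\pi v}-U_{\pi^*v}).
\end{equation}
Along a downward path, $I_x$ is nondecreasing and at most $3/p$ until it drops to zero, where it stays. Its total variation is at most $6/p$. Therefore $|U_w|\le18/p$ and $|F_\pi|\le108D/p$.

(c) Collecting terms in \eqref{eq:FU} gives
\begin{equation}\label{eq:Fc}
F_\pi=\sum_\ell c_\ell I_\ell Y_\ell^\lambda-\sum_{x\ne o}c_x(I_x-I_{x^-})\hat q_x,
\end{equation}
where
\[
c_x=\sum_{v\in\ME}\alpha_v\Big(\I\{x\in[\pi v,\ell(\pi v)]\}-\I\{x\in[\pi^*v,\ell(\pi^*v)]\}\Big).
\]
Let $x\in C_\ell$. At most $m_\ell$ terms of $c_x$ are positive. For $v\in\ME$, the node $\pi^*v$ is the top of its chain. So at most one term of $c_x$ is negative, and negative terms occur on at most $D$ chains. With $\bar c_\ell=\max_{x\in C_\ell\setminus\{o\}}|c_x|$, it follows that
\begin{equation}\label{eq:cbar}
\sum_\ell\bar c_\ell^{\,2}\le9\Big(D+\sum_\ell m_\ell^2\Big).
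\end{equation}

Condition on the labeled tree, and first let the path move with the probabilities $\hat e_x$. Only one $I_\ell$ is nonzero, so the first sum in \eqref{eq:Fc} has second moment at most $4\sum_\ell\bar c_\ell^{\,2}/\hat p_\ell$. The second sum, grouped by stage, is a sum of martingale differences. A variable that equals $z_a$ with probability $r_a$ has variance
\[
\sum_{a<a'}r_ar_{a'}(z_a-z_{a'})^2\le2\sum_az_a^2r_a(1-r_a).
\]
Apply this at each node $v$, with values $c_x\hat q_x/\hat e_x$ for its children, and note that $I_v^2$ has mean $1/\hat p_v$. The second sum then has second moment at most
\[
8\sum_{x\ne o}c_x^2\Big(\frac1{\hat p_x}-\frac1{\hat p_{x^-}}\Big)\le8\sum_\ell\frac{\bar c_\ell^{\,2}}{\hat p_\ell},
\]
by telescoping along each chain. Hence $F_\pi$ has second moment at most $2(4+8)(3/p)\sum_\ell\bar c_\ell^{\,2}$. Returning to the true path probabilities costs a factor $\max_\ell\rho_\ell\le3$. By \eqref{eq:cbar}, $PF_\pi^2\le1944\,\Sigma_\pi/p$.

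(d) Given the labeled tree, $I_x$ has mean $\rho_x$. The conditional mean of $U_w$ is therefore
\[
\rho_{w^-}Y^\lambda_{\ell(w)}+\sum_{x\in[w,\ell(w)]}(\rho_x-\rho_{x^-})(Y^\lambda_{\ell(x)}-\hat q_x).
\]
Substituting in \eqref{eq:FU}, we obtain
\begin{equation}\label{eq:mean}
PF_\pi=\E\sum_{v\notin\ML}u_v\big(Y^\lambda_{\ell(\pi v)}-Y^\lambda_{\ell(\pi^*v)}\big)
+\E\sum_{x\ne o}c_x(\rho_x-\rho_{x^-})\big(Y^\lambda_{\ell(x)}-\hat q_x\big),
\end{equation}
where the terms of the first sum vanish outside $\ME$.

Consider the second sum, and let $x=(v,a)$ with $v$ of stage $t$. The variables $c_x,\rho_x,\rho_v,\hat q_x$ are functions of $H_v$, and $\E[Y^\lambda_{\ell(x)}\mid H_v]=Q_t^{\pi,\lambda}(H_v,a)$. Moreover, $|c_x|\le3T$ and $\rho_x-\rho_v=(p_x/\hat p_v)(1/\hat e_x-1/e_x)$. Summing over the nodes of one stage with weights $p_x$ gives an expectation over the observed path. By the Cauchy--Schwarz inequality, the second term of \eqref{eq:mean} is at most $b_{k,\pi}$.

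For the first sum, define $\phi_v=V_t^{\pi^*}(H_v)-V_t^\pi(H_v)+\lambda N_v$ at nodes of stage $t\le T$, and $\phi_\ell=0$ at leaves. By \eqref{eq:dominance}, $\phi_v\ge0$ for $v\ne o$. Also $\E\phi_o\ge R(\pi)$. We have
\begin{align*}
\E[Y_{\ell(\pi v)}-Y_{\ell(\pi^*v)}\mid H_v]&=V_t^\pi(H_v)-V_t^{\pi^*}(H_v)+(Q_t^{\pi^*}-Q_t^\pi)(H_v,\pi_t^*(H_v)),\\
N(\ell(\pi v))-N(\ell(\pi^*v))&=N_v-\I\{v\in\MD\}-N_{\pi^*v}.
\end{align*}
As $u_v$ is a function of $H_v$, the first term of \eqref{eq:mean} equals
\[
\E\sum_{v\notin\ML}u_v\big(\phi_{\pi^*v}-\phi_v+\lambda\I\{v\in\MD\}\big).
\]
Bound $u_v\phi_{\pi^*v}$ by $u_{\pi^*v}\phi_{\pi^*v}$. This cancels the term $-u_w\phi_w$ for every node of the form $w=\pi^*v$. The nodes left over include the root and every $\pi v$ with $v\in\ME$, and the others contribute nonpositive terms. Since $u_{\pi v}\phi_{\pi v}\ge\lambda N_{\pi v}$, the display is at most
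\[
9\lambda D-R(\pi)-\lambda\,\E\sum_{v\in\ME}N_{\pi v}.
\]
Applying \eqref{eq:count} proves (d).
\end{proof}

\begin{lemma}\label{lem:max}
Let $\mathcal F$ be a finite class of functions bounded in absolute value by $1/(2\gamma)$, and let $P_m$ be the empirical mean over $m$ independent observations. Then
\[
\E\max_{f\in\mathcal F}\big\{(P_m-P)f-\gamma Pf^2\big\}\le\frac{\log|\mathcal F|}{m\gamma}.
\]
\end{lemma}

\begin{proof}
Since $\exp(x)\le1+x+x^2$ for $x\le1$, we have $P\exp(\gamma(f-Pf))\le\exp(\gamma^2Pf^2)$. Hence $\E\exp(m\gamma\{(P_m-P)f-\gamma Pf^2\})\le1$. Sum over $\mathcal F$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F_\pi^k$ denote $F_\pi$ for fold $k$, and let $P_{n,k}$ be the empirical mean on that fold. Each $\hat\pi_t$ does at least as well as $\pi_t^*$ in its own objective, and the multipliers $\alpha_t$ are common to all folds. Therefore $\sum_kP_{n,k}F^k_{\hat\pi}\ge0$.

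Take $\mu\in(0,1/D]$ and $\gamma=\mu p/(2C_0)$. Let
\[
\Xi_k=\sup_{\pi\in\Pi}\big\{(P_{n,k}-P)F_\pi^k-\gamma P(F^k_\pi)^2\big\},
\]
which is nonnegative because $F^k_{\pi^*}=0$. Lemmas~\ref{lem:key}(b) and \ref{lem:max}, applied conditionally on the training data, give $\E[\I_{\Omega_k}\Xi_k]\le K\log|\Pi|/(n\gamma)$. On $\Omega$, Lemma~\ref{lem:key}(c) and (d) give
\[
R(\hat\pi)\le10\lambda D+\frac{\mu-\lambda}2\,\Sigma_{\hat\pi}+\frac1K\sum_k\Xi_k+\max_{k,\pi}b_{k,\pi}.
\]
Off $\Omega$, we use $R\le2$. Choosing $\mu=\lambda$ proves the first bound in (i). Choosing $\lambda=0$ and $\mu=\sqrt{\log|\Pi|/((D+G)pn)}$ proves (ii), by Lemma~\ref{lem:key}(a). If the square root that defines $\lambda$ or $\mu$ exceeds $1/D$, the corresponding square-root bound follows from $R\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
Only the bound on $\E\Xi_k$ changes. We use the following case of Corollary 5.1 in \citet{CCK14}. Let a pointwise measurable class $\mathcal F$ be bounded by $B$, with $\sup_fPf^2\le\sigma^2\le B^2$. Suppose that its $L_2$ covering numbers at radius $\epsilon B$ are at most $(A/\epsilon)^r$ under every law, where $A\ge3$ and $r\ge1$. Then
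\[
\E\sup_{f\in\mathcal F}|(P_m-P)f|\le C\Big(\sigma\sqrt{\frac{r\log(AB/\sigma)}m}+\frac{Br\log(AB/\sigma)}m\Big).
\]

Put $b=C_0D/p\le C_0/p^2$, $m=n/K$, and $\kappa=\nu\log(T/p)$. Under the hypotheses, $F_\pi$ depends on $\pi$ only through its prescriptions along the observed trajectory. So $|F_\pi-F_{\pi'}|\le2b$, and the difference vanishes where these prescriptions agree.

Choose a net of size at most $(3Tb^2)^\nu$ such that every $\pi$ disagrees with some element $\pi'$ with probability at most $b^{-2}$. Then $P(F_\pi-F_{\pi'})^2\le4$ and $PF_{\pi'}^2\le2PF_\pi^2+8$. Hence
\[
\Xi_k\le\max_{\pi'}\Big\{(P_m-P)F_{\pi'}-\frac\gamma2PF_{\pi'}^2\Big\}+4\gamma+\sup_\pi|(P_m-P)(F_\pi-F_{\pi'})|.
\]
The class of differences has covering numbers at most $(CT/\epsilon^2)^{2\nu}$ at radius $2b\epsilon$. Lemma~\ref{lem:max} and the cited inequality now yield
\[
\E\Xi_k\le C\Big(\frac\kappa{m\gamma}+\gamma+\sqrt{\frac\kappa m}+\frac{b\kappa}m\Big)\le C'\Big(\frac\kappa{m\gamma}+\gamma\Big),
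\]
where we used $b\le1/\gamma$. Since $\gamma\le\mu\le\mu D$, the extra term changes only the constant.
\end{proof}

\section{Proof of Theorem \ref{thm:reuse}}\label{app:reuse}

All lower bounds use the same design. Fix a leaf $\ell_0$ below a decision node with $g_v=0$. In the starting problem, take the sequence that never starts. Independently of all states and potential outcomes, assign each sequence other than $\ell_0$ with probability $p$, and $\ell_0$ with the remaining probability. All states after $S_1$ are constant. Assumptions~\ref{asm:ign} and \ref{asm:overlap} then hold.

\paragraph{Step 1: Decomposing the tree.}
Link each $v\in\MD$ with $g_v\ge1$ to one next decision node $v'$ with $g_{v'}=g_v-1$. The links partition $\MD$ into \emph{spines} $s=(v_{k_s},\ldots,v_0)$ with $g_{v_j}=j$. Hence
\[
G=\sum_sk_s(k_s+1)/2\le\sum_sk_s^2 .
\]
At $v_j$ with $j\ge1$, call the arm toward $v_{j-1}$ \emph{stay} and one other arm \emph{exit}. At $v_0$, every arm leads to a single leaf. Call one arm that does not lead to $\ell_0$ \emph{gamble}, and another arm \emph{safe}.

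The first decision node after an exit, if there is one, is the top of another spine. Exits thus join the spines into a forest. Color this forest with two colors so that adjacent spines differ. Take the color with the larger sum of $k_s^2$, and call its spines with $k_s\ge1$ \emph{active}. Then $\Psi=\sum_{s\text{ active}}k_s^2\ge G/2$.

\paragraph{Step 2: The instance.}
Put $\epsilon=\sqrt{Gd/(pn)}/160\le1/160$. The baseline state reveals an individual's type.

With probability $1/2$, the individual is \emph{neutral} and has a covariate $X$ that is uniform on $[0,1]$. Her outcome is a fair sign if her sequence takes the gamble arm of an active spine, and is zero otherwise. Each active spine $s$ divides $[0,1]$ into $d_s=\lceil dk_s^2/\Psi\rceil\le d$ equal cells.

For each node $v=v_j$ with $j\ge1$ on an active spine $s$, the individual is a \emph{$v$-responder} with probability $\mu_v=k_s/(2\Psi)$. These probabilities sum to $1/2$. Her outcome is $\epsilon$ if her sequence exits at $v$, and is zero otherwise.

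A DTR in $\Pi$ is specified by freely chosen bits on the active spines. At $v_0$, one bit per cell sends the neutral individuals in that cell to gamble or to safe. At $v=v_j$ with $j\ge1$, one bit makes the neutral individuals and the $v$-responders all exit or all stay. Every other prescription is fixed. A $v$-responder is sent toward $v$ at its strict ancestors, a neutral individual follows an inactive spine to its safe arm, and the remaining choices are arbitrary. There are at most $d+D\le2d$ bits.

The DTR whose exit bits are all on is optimal at every history, so $(P,\Pi)\in\MM(p,d)$. The regret of any $\pi\in\Pi$ is $\epsilon$ times the sum of $\mu_v$ over the nodes where its bit is stay.

\paragraph{Step 3: The behavior of the estimator.}
Each stage's objective is additive over its bits, and $\hat\omega_t$ is constant at each node. The weights therefore do not affect the maximizers. We use the weighted objective divided by $n$.

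For neutral individuals, the true Q-functions are zero. The estimated gain from gambling in cell $j$ of spine $s$ is thus $Z_j/(pn)$, where $Z_j$ is the sum of the outcomes of the neutral observations in that cell that took the gamble arm of $s$. However ties are broken, the chosen cells have total estimated value
\[
O_s=\frac1{pn}\sum_{j=1}^{d_s}\max\{Z_j,0\}.
\]

Suppose that the estimator has chosen stay at $v_1,\ldots,v_{j-1}$. A neutral individual who exits at $v=v_j$ is led to a leaf with outcome zero, by the coloring. The estimated gain from exit over stay is therefore $B_v-O_s$, where $B_v$ is the contribution of the $v$-responders.

We have $B_v=\epsilon\,\mathrm{Bin}(n,\mu_vr)/(nr)$ for some $r\ge p$. With the true Q-functions, $r$ is the probability of reaching $v$. With $\widehat Q\equiv0$, it is the probability of the fixed leaf to which a $v$-responder is led after exiting. In both cases,
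\[
\E B_v=\epsilon\mu_v,\qquad\mathrm{Var}(B_v)\le\epsilon^2\mu_v/(pn).
\]
By induction on $j$, the estimator chooses stay along the whole spine whenever $\max_{j\ge1}B_{v_j}<O_s$.

\paragraph{Step 4: The probability of this event.}
Each $Z_j$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$, and has variance $\sigma^2=pn/(2d_s)\ge1/2$. Thus $\E Z_j^4\le\sigma^2+3\sigma^4\le5\sigma^4$, and H\"older's inequality gives $\E|Z_j|\ge\sigma/\sqrt5$. By symmetry and the Cauchy--Schwarz inequality,
\[
\E O_s\ge\sqrt{d_s/(40pn)},\qquad\E O_s^2\le d_s/(4pn).
\]
With $\tau_s=\sqrt{d_s/(160pn)}$, the Paley--Zygmund inequality gives $\BP(O_s\ge\tau_s)\ge1/40$.

From $G\le2\Psi$ and $d_s\ge dk_s^2/\Psi$, we get $\epsilon\mu_v\le(\sqrt2/320)\sqrt{d_s/(pn)}\le\tau_s/2$. By Chebyshev's inequality,
\[
\BP\Big(\max_{j\ge1}B_{v_j}\ge\tau_s\Big)\le\sum_{j\ge1}\frac{640\,\epsilon^2\mu_{v_j}}{d_s}\le320\epsilon^2\le\frac1{80}.
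\]
Each active spine therefore stays throughout with probability at least $1/80$. It follows that $\E R(\hat\pi^0)\ge\epsilon\sum_v\mu_v/80=\epsilon/160$. \qed

\section{Proofs of Theorems \ref{thm:minimax} and \ref{thm:oracle} and Corollary \ref{cor:start}}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} For (ii), apply Theorem~\ref{thm:upper}(i) with $\widehat Q\equiv0$, which needs only one fold. For (i), let $F_\pi$ be the IPW score for $W(\pi)$ minus that for $W(\pi^*)$. Then $|F_\pi|\le1/p$, $PF_\pi^2\le2/p$, and $PF_\pi=-R(\pi)$. For $\mu\le1$, Lemma~\ref{lem:max} with $\gamma=\mu p/2$ bounds the expected regret of the maximizer by $\mu+2\log|\Pi|/(\mu pn)$. Optimizing over $\mu$ and using $R\le2$ gives the claim.

\emph{The instances for (ii).} Let $\MD_0$ be the set of decision nodes with an arm after which no decision follows, and let $m=|\MD_0|$. In the tree formed by the decision nodes, every leaf belongs to $\MD_0$, and every node outside $\MD_0$ has at least two children. Hence $m\ge D/2$. For each $u\in\MD_0$, choose such an arm $a_u^+$, leading to a leaf $\ell_u\ne\ell_0$, and any other arm $a_u^-$.

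Let $m_t$ count the nodes of $\MD_0$ at stage $t$, and set $d_t=\lceil dm_t/m\rceil$. Then $\sum_td_t\le d+\min\{T,D\}\le2d$. The baseline state is $(\zeta,X)$, where the tag $\zeta$ is uniform on $\{1,\ldots,M\}$ and $X$ is independent and uniform on $[0,1]$. Each stage with $m_t\ge1$ divides $[0,1]$ into $d_t$ equal cells.

Draw independent fair signs $\theta_{tj}$, one for each stage and cell. Independently for each tag $z$, draw a target $f(z)$ that equals $\varnothing$ with probability $1/2$ and is otherwise uniform on $\MD_0$. Let $Y\in\{\pm1\}$ have conditional mean zero if $f(\zeta)=\varnothing$. If $f(\zeta)=u$ is of stage $t$ and $X$ lies in cell $j$ of that stage, let its conditional mean be
\[
\epsilon\I\{\text{the sequence visits }u\}+\epsilon\theta_{tj}\I\{\text{the sequence is }\ell_u\},
\qquad\epsilon=\tfrac14\min\{1,\sqrt{md/(pn)}\}.
\]

The class $\Pi_t$ is indexed by $\vartheta\in\{+,-\}^{d_t}$. At a strict ancestor of $f(\zeta)$, every policy moves toward $f(\zeta)$. At any other node $v\in\MD_0$, policy $\vartheta$ chooses $a_v^{\vartheta_j}$ on cell $j$. Elsewhere it chooses a fixed arm. The DTR indexed by $\theta$ is optimal at every history, so every realized instance lies in $\MM(p,d)$.

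Let $f^{>t}(z)$ equal $f(z)$ if this target has stage greater than $t$, and $\varnothing$ otherwise. The classes $\Pi_t,\ldots,\Pi_T$ are determined by $f^{>t}$.

\emph{The lower bound in (ii).} Consider a new individual $(\zeta_0,X_0)$ whose target $u$ is of stage $t$ and who lies in cell $j$. Read the procedure's prescription for her at $u$ as a guess of $\theta_{tj}$, positive if the arm is $a_u^+$ and negative otherwise. A wrong guess implies a loss of at least $\epsilon$. Indeed, either she never reaches $u$ and forgoes the first term of the mean, or she reaches it and receives a wrong arm.

Condition on $f^{>t}$, the other signs, $(\zeta_0,X_0,u)$, and the random seed. The guess of a backward procedure is then a function of the sample. Modify the sample by redrawing the target of each observation independently, given $f^{>t}(\zeta_i)$. This matters only if two of $\zeta_0,\ldots,\zeta_n$ coincide, so it changes the law by at most $(n+1)^2/M$ in total variation.

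The modified observations are independent. The law of an outcome depends on $\theta_{tj}$ only if $X$ is in cell $j$ and the sequence is $\ell_{u'}$ for some $u'\in\MD_0$ of stage $t$. This event has probability $pm_t/d_t\le pm/d$. Given $f^{>t}(\zeta_i)$, the target equals $u'$ with probability at most $1/m$. Flipping $\theta_{tj}$ therefore changes the conditional mean by at most $2\epsilon/m$.

For signs with means $a,a'\in[-1/2,1/2]$, the Kullback--Leibler divergence is at most $(a-a')^2/(1-a'^2)\le\frac43(a-a')^2$. The divergence between the two modified samples is thus at most
\[
n\cdot\frac{pm}d\cdot\frac43\Big(\frac{2\epsilon}m\Big)^2\le\frac13 .
\]
By Pinsker's inequality, the original laws are within $1/2$ in total variation when $M$ is large. The guess is therefore wrong with probability at least $1/4$. The new individual has a target with probability $1/2$, so the expected regret, averaged over $(f,\theta)$, is at least $\epsilon/8$.

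\emph{The lower bound in (i).} Let $\zeta$ instead be uniform on $\MD_0$, and let $f$ be the identity. The classes are now nonrandom, so the testing argument applies to every procedure. An observation is informative about $\theta_{tj}$ with probability $pm_t/(md_t)\le p/d$, and its mean then changes by $2\epsilon$. With $\epsilon=\frac14\min\{1,\sqrt{d/(pn)}\}$, the divergence is again at most $1/3$, and the average regret is at least $\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Use the design of Appendix~\ref{app:reuse}, with a tag $\zeta$ uniform on $\{1,\ldots,M\}$ as the baseline state. Starting will mean starting arm $1$. Independently for each index $j\le L$ and tag $z$, draw a date $\tau_j(z)$ that is $0$ with probability $1/2$ and otherwise uniform on $\{1,\ldots,T\}$. Draw also independent fair signs $\xi_{jt}(z)$. The policy $\pi_{jt}$ starts a waiting individual if and only if $t\ge\tau_j(\zeta)$ and $\xi_{jt}(\zeta)=1$. Let $\Pi_t=\{\pi_{1t},\ldots,\pi_{Lt}\}$, with ties resolved toward the lowest index.

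Draw an index $J$ uniformly, and put $\epsilon=\min\{1,T\sqrt{\log L/(2pn)}\}$. Let $Y\in\{\pm1\}$ have conditional mean $\epsilon\xi_{Jt}(\zeta)$ if treatment starts at $t=\tau_J(\zeta)$, and zero otherwise. The DTR with index $J$ is optimal at every history, and its welfare has mean $\epsilon/4$. Every DTR has regret in $[0,\epsilon]$.

Consider the \emph{reduced run}, in which the procedure has the same sample and seed but index $J$ is deleted from all classes. Let $\tilde\pi$ be its output. At a tag absent from the sample, $\tau_J$ and the signs $\xi_{Jt}$ are independent of $\tilde\pi$. Hence $\E R(\tilde\pi)\ge\epsilon(1/4-n/M)$.

Let $E_t$ be the event that some stage-$t$ call of the reduced run would have returned index $J$ had it been available. If no $E_t$ occurs, the actual and reduced runs coincide. The event $E_t$ is determined by the sample and by
\[
\Theta_t=\big(J,\ \pi_{Jt},\ (\pi_{js})_{j\ne J,\,s\le T},\ \text{seed}\big).
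\]

Let $\BP_0$ be the law obtained by setting $\epsilon=0$, and let $q$ bound the number of calls. Under $\BP_0$, the actual run is independent of $J$ and returns at most $q$ indices. If it never returns $J$, then it coincides with the reduced run and no $E_t$ occurs. Thus $\BP_0(E_t)\le q/L$.

Now return to the true law and condition on $\Theta_t$. Redraw the dates and signs with index $J$ independently for each observation, given $\pi_{Jt}$ at its tag. This costs at most $n^2/M$ in total variation. The conditional mean of $Y$ is then zero unless treatment starts at $t$. In that case it is at most $\epsilon/T$ in absolute value, because each of the two prescriptions of $\pi_{Jt}$ has probability at least $1/4$, and occurs together with $\tau_J=t$ with probability $1/(4T)$.

The likelihood ratio of the modified sample with respect to $\BP_0$ therefore has second moment at most $(1+p\epsilon^2/T^2)^n\le\sqrt L$. By the Cauchy--Schwarz inequality,
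\[
\BP(E_t)\le\frac{n^2}M+\sqrt{\frac{q}{\sqrt L}}\le\frac{n^2}M+\frac1{8T}.
\]
The average regret of the actual run is at least $\E R(\tilde\pi)-\epsilon\sum_t\BP(E_t)$, which exceeds $\epsilon/9$ when $M$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:start}]
The upper bounds follow from Theorems~\ref{thm:upper} and \ref{thm:minimax}, since $\log|\Pi|\le T\log L$. Let $r=\lfloor\log_2L\rfloor$. In the starting problem, the instances for Theorem~\ref{thm:minimax} with $d=Tr$ have $m=T$ and $d_t=r$. They satisfy $|\Pi_t|\le L$ and give the first two lower bounds.

For the third, we spread the cells of Appendix~\ref{app:reuse} over the late stages. Let $k=\lfloor T/2\rfloor$ and $d=(T-k)r$. Each of the first $k$ stages has one exit bit, where exit means starting, and a responder type of probability $1/(2k)$. Divide the neutral individuals into $d$ equal cells, and allot $r$ cells to each of the remaining stages. Such a stage may start any subset of its own cells and nobody else. A neutral outcome is a fair sign if treatment starts at the stage allotted to that cell, and is zero otherwise.

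Then $|\Pi_t|\le L$ and $pn\ge k^2d$. Steps 3 and 4 of Appendix~\ref{app:reuse} apply to a single spine with $k_s=k$, $d_s=d$, and $k^2$ in place of both $G$ and $\Psi$. They give expected regret at least $ck\sqrt{d/(pn)}$, which has the stated order.
\end{proof}

\end{document}
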